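# PRESERVATION OF PROX-REGULARITY OF SETS WITHOUT NORMAL CONE CALCULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the theorems of Adly, Nacry, and Thibault on the preservation of uniform prox-regularity in Hilbert spaces. Under their regularity assumptions and uniform qualification conditions, and with their constants, we treat sets defined by finitely many inequalities and by equalities, intersections of two prox-regular sets, and preimages of prox-regular sets under mappings with Lipschitz derivative. Each proof estimates the distance to the set along a chord, using one error bound obtained from Ekeland's principle. No multiplier rule, calculus of normal cones, or regularity theorem for multimappings is needed.

**Key words.** prox-regular set, error bound, Ekeland variational principle, qualification condition, intersection, preimage

**AMS subject classifications.** 49J52, 49J53, 90C30

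## 1. Introduction.

Constraint sets in optimization and control are often nonconvex, and yet one needs to project onto them. Uniformly prox-regular sets allow this in a tube of fixed width. They go back to Federer [10] and were developed, under several names, in [19, 6, 15]; see also [7, 17]. In applications such as the sweeping process, the set is built from simpler data, and one needs a radius of prox-regularity which can be read off from those data. Qualification conditions are unavoidable, since even the intersection of a prox-regular set with a line may fail to be prox-regular [4].

Following earlier results in [10, 19, 7, 18], Adly, Nacry, and Thibault [1] gave verifiable conditions with explicit radii. Their preimage theorem [1, Theorem 6.4] concerns a set $C=G^{-1}(D)$, where $D$ is $r$-prox-regular, $DG$ is $\gamma$-Lipschitz on the $\rho$-enlargement of $C$, and $G$ is $K$-Lipschitz on pairs of points of $C$ at distance less than $2\rho$. Under a tangential openness condition with constant $s$ near each boundary point, $C$ is prox-regular with radius
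$$\min\Big\{\rho,\ s\Big(\frac{K^2}{r}+\gamma\Big)^{-1}\Big\}.$$
Companion theorems deal with intersections [1, Theorem 5.4] and constraint sets [1, Theorems 3.3, 3.5, and 4.1].

For preimages and intersections, the proof in [1] computes the tangent cone to the graph of an auxiliary multimapping and obtains metric regularity from Aubin's criterion. It then represents each normal vector through the calculus of limiting normals in Asplund spaces, and finally bounds the multipliers. Constraint sets are handled by three separate arguments, each based on a formula for the Clarke normal cone. Later preservation results rest on a nonconvex Robinson–Ursescu theorem [2] or on a metric subregularity theorem for multimappings [14].

Our aim is to prove all five theorems, with the same radii and no additional assumption, without computing any normal cone. It is enough to know how fast the point $x+\tau h$ leaves $C$ when $x$ and $x+h$ lie in $C$. For a preimage, the argument amounts to the two inequalities
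$$s\,d_C(x+\tau h)\ \le\ d_D\big(G(x+\tau h)\big)\ \le\ \frac{\tau}{2}\Big(\frac{K^2}{r}+\gamma\Big)\|h\|^2+o(\tau).$$
The first holds because the qualification condition supplies a descent direction for $d_D\circ G$. The second is Taylor's formula combined with the prox-regularity of $D$.

The two tools behind these inequalities are known, and we prove both in the form needed. Lemma 2.3 is a version of Federer's tangential criterion [10, Theorem 4.18] and of the chord estimates in [7] and [17, Chapter 15]. Such estimates were recently applied to intersections with small balls in [16]. Lemma 2.5 is the descent criterion for error bounds, in the line of Ioffe [11] and Azé and Corvellec [3]; it is used alongside proximally smooth sets in [8]. Our contribution is to combine them so that the radii of [1] come out directly. Besides the basic properties of Clarke's directional derivative, we quote only Ekeland's principle and the existence of nearest points close to a prox-regular set.

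Section 2 contains the two lemmas. Constraint sets, intersections, and preimages are treated in sections 3, 4, and 5, which can be read in any order. The theorems of [1] are stated for families $(C(t))_{t\in I}$, with hypotheses imposed for each $t$ and constants independent of $t$. They follow by applying our statements to each $C(t)$, so we omit the parameter.

## 2. Notation and preliminaries.

All spaces are real, $\mathcal H$ and $\mathcal H'$ are Hilbert spaces, and $\mathbb B_X$ is the closed unit ball of a normed space $X$. We write $B[x,\eta]$ for the closed ball with center $x$ and radius $\eta$. For a nonempty set $S$, we denote by $d_S$ its distance function, by $\operatorname{Proj}_S(y)$ the set of nearest points of $y$ in $S$, and by $\operatorname{bdry}S$ its boundary. We put $U_\rho(S):=\{y:d_S(y)<\rho\}$ and agree that $1/\infty=0$ and $1/0=\infty$. The symbol $o(\tau)$ refers to $\tau\downarrow0$ with all points and directions fixed.

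If $x,x+h\in S$ and $\|h\|<2\rho$, the segment $[x,x+h]$ lies in $U_\rho(S)$, since each of its points is within $\|h\|/2$ of an endpoint. If a mapping $G$ into a Banach space has a $\gamma$-Lipschitz derivative on $U_\rho(S)$, integration along this segment gives
$$\|G(x+h)-G(x)-DG(x)h\|\le\frac\gamma2\|h\|^2.\tag{2.1}$$
In a Hilbert space, for $a\ne0$ and $b_\tau\to b$, one also has
$$\|a+\tau b_\tau\|=\|a\|+\tau\Big\langle\frac{a}{\|a\|},b\Big\rangle+o(\tau).\tag{2.2}$$

For $g$ Lipschitz near $x$, Clarke's directional derivative is
$$g^\circ(x;v):=\limsup_{z\to x,\ \tau\downarrow0}\frac{g(z+\tau v)-g(z)}{\tau}.$$
It equals $\max\{\langle\xi,v\rangle:\xi\in\partial_Cg(x)\}$, where $\partial_Cg$ is the Clarke subdifferential [5, Proposition 2.1.2]. In particular, it is sublinear in $v$.

### 2.1. Prox-regular sets.

Let $S\subset\mathcal H$ be nonempty and closed, and let $x\in S$. The proximal normal cone $N^P(S;x)$ consists of the vectors $\zeta$ such that $x\in\operatorname{Proj}_S(x+t\zeta)$ for some $t>0$. Expanding squares shows that this inclusion is equivalent to
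$$2t\langle\zeta,x'-x\rangle\le\|x'-x\|^2\quad\text{for all }x'\in S.\tag{2.3}$$
The Bouligand tangent cone $T(S;x)$ consists of the vectors $w$ for which there are $\tau_n\downarrow0$ and $w_n\to w$ with $x+\tau_nw_n\in S$. Inserting these points in (2.3) gives
$$\langle\zeta,w\rangle\le0\quad\text{for all }\zeta\in N^P(S;x),\ w\in T(S;x).\tag{2.4}$$
Note that $y-p\in N^P(S;p)$ whenever $p\in\operatorname{Proj}_S(y)$.

**DEFINITION 2.1.** *Let $r\in\,]0,+\infty]$. The set $S$ is $r$-prox-regular if*
$$\langle\zeta,x'-x\rangle\le\frac{\|\zeta\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ \zeta\in N^P(S;x).\tag{2.5}$$

By (2.3), this is the same as [1, Definition 2.1]. We use one classical property of these sets.

**THEOREM 2.2** (see [6, 15] or [17, Theorem 15.28]). *If $S$ is $r$-prox-regular, every point of $U_r(S)$ has a nearest point in $S$.*

The next lemma expresses prox-regularity in terms of chords.

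**LEMMA 2.3.** *Let $S\subset\mathcal H$ be nonempty and closed.*

(a) *If $S$ is $r$-prox-regular, $x,x+h\in S$, $\tau\in[0,1]$, and $\tau\|h\|<r$, then*
$$d_S(x+\tau h)\le\frac{\tau}{2r}\|h\|^2.$$

(b) *Let $\kappa\ge0$ and $\rho\in\,]0,+\infty]$. Assume that*
$$d_S(x+\tau h)\le\frac{\kappa\tau}{2}\|h\|^2+o(\tau)$$
*whenever $x\in\operatorname{bdry}S$, $x+h\in S$, and $\|h\|<2\rho$. Then $S$ is $\min\{\rho,1/\kappa\}$-prox-regular.*

*Proof.* (a) Since $d_S(x+\tau h)\le\tau\|h\|<r$, the point $x+\tau h$ has a nearest point $p\in S$. Put $\xi:=x+\tau h-p$, so that $\|\xi\|\le\tau\|h\|$. Apply (2.5) at $p$ to the points $x$ and $x+h$, with weights $1-\tau$ and $\tau$:
$$\|\xi\|^2\le\frac{\|\xi\|}{2r}\Big((1-\tau)\|x-p\|^2+\tau\|x+h-p\|^2\Big)=\frac{\|\xi\|}{2r}\Big(\|\xi\|^2+\tau(1-\tau)\|h\|^2\Big)\le\frac{\|\xi\|}{2r}\,\tau\|h\|^2.$$

(b) Let $x,x+h\in S$ and let $\zeta\in N^P(S;x)$ be a unit vector. Then $d_S(x+t\zeta)=t$ for some $t>0$, and in particular $x\in\operatorname{bdry}S$. If $\|h\|\ge2\rho$, then $\langle\zeta,h\rangle\le\|h\|\le\|h\|^2/(2\rho)$. Otherwise, the triangle inequality and (2.2) give
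$$d_S(x+\tau h)\ge t-\|t\zeta-\tau h\|=\tau\langle\zeta,h\rangle+o(\tau),$$
and the assumption yields $\langle\zeta,h\rangle\le\kappa\|h\|^2/2$. ∎

### 2.2. Error bounds.

We use Ekeland's principle in the following form.

**THEOREM 2.4** (see [9]). *Let $(E,d)$ be a complete metric space, $f:E\to[0,+\infty[$ a continuous function, $y\in E$, and $\sigma>0$. There is $z\in E$ which satisfies $f(z)+\sigma d(z,y)\le f(y)$ and minimizes $f+\sigma d(\cdot,z)$ over $E$.*

Write
$$f^-(z;u):=\liminf_{\tau\downarrow0,\ u'\to u}\frac{f(z+\tau u')-f(z)}{\tau}.$$

**LEMMA 2.5.** *Let $f\ge0$ be a continuous function on an open subset of $\mathcal H$, let $Z$ be its zero set, and let $x\in Z$ and $s>0$. Assume that for each $z$ near $x$ with $f(z)>0$ there is $u\in\mathbb B_{\mathcal H}$ with $f^-(z;u)\le-s$. Then*
$$s\,d_Z(y)\le f(y)\quad\text{for all }y\text{ near }x.$$

*Proof.* Choose a ball $B[x,\eta]$ in the domain of $f$ on which the assumption holds. Every $y$ near $x$ satisfies $\|y-x\|+2f(y)/s<\eta$. For such $y$ and for $\sigma\in\,]s/2,s[$, let $z$ be given by Theorem 2.4 on this ball. Since $\sigma\|z-y\|\le f(y)$, the point $z$ is interior to the ball. Its minimality then gives $f^-(z;u)\ge-\sigma>-s$ for all $u\in\mathbb B_{\mathcal H}$, which forces $f(z)=0$. Hence $\sigma d_Z(y)\le f(y)$, and we let $\sigma\uparrow s$. ∎

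## 3. Prox-regularity of sets with smooth and nonsmooth constraints.

Smoothness of the constraints is not sufficient by itself.

*Example* 1 (see [1, Example 1]). The set $\{x\in\mathbb R^2:x_1x_2=0\}$ is not $r$-prox-regular for any $r$. Indeed, (2.5) fails for $x=(\varepsilon,0)$, $\zeta=(0,1)$, and $x'=(0,\varepsilon)$ when $0<\varepsilon<r$.

The following statement contains the three theorems of [1] on constraint sets. The cases $m=0$ and $Y=\{0\}$ are allowed.

**THEOREM 3.1.** *Let $Y$ be a Banach space, and let $G:\mathcal H\to Y$ and $g_1,\dots,g_m:\mathcal H\to\mathbb R$ be such that*
$$C:=\{x\in\mathcal H:g_1(x)\le0,\dots,g_m(x)\le0,\ G(x)=0\}$$
*is nonempty. Suppose that, for some $\rho\in\,]0,+\infty]$, $\gamma\ge0$, and $\delta>0$,*

(i) *each $g_k$ is locally Lipschitz on $U_\rho(C)$, and*
$$\langle\xi_1-\xi_2,x_1-x_2\rangle\ge-\gamma\|x_1-x_2\|^2\quad\text{for all }x_i\in U_\rho(C),\ \xi_i\in\partial_Cg_k(x_i);$$

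(ii) *$G$ is differentiable on $U_\rho(C)$ and $DG$ is $\gamma$-Lipschitz there;*

(iii) *for each $x\in\operatorname{bdry}C$ and each $y\in\delta\mathbb B_Y$ there is $u\in\mathbb B_{\mathcal H}$ such that $DG(x)u=y$ and $g_k^\circ(x;u)\le-\delta$ for every $k$ with $g_k(x)=0$.*

*Then $C$ is $\min\{\rho,\delta/\gamma\}$-prox-regular.*

*Proof.* The set $C$ is closed, because the data are continuous on $U_\rho(C)$, which contains its closure. Fix $x\in\operatorname{bdry}C$ and $h$ with $x+h\in C$ and $\|h\|<2\rho$. Call $k$ active if $g_k(x)=0$. We first show that
$$\|DG(x)h\|\le\frac\gamma2\|h\|^2\quad\text{and}\quad g_k^\circ(x;h)\le\frac\gamma2\|h\|^2\ \text{ for active }k.\tag{3.1}$$
The first inequality is (2.1). For the second, let $\xi\in\partial_Cg_k(x)$. The function $\varphi(\tau):=g_k(x+\tau h)$ is Lipschitz on $[0,1]$. At each $\tau\in\,]0,1[$ where it is differentiable, there is $\xi_\tau\in\partial_Cg_k(x+\tau h)$ with
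$$\varphi'(\tau)\ge-g_k^\circ(x+\tau h;-h)=\langle\xi_\tau,h\rangle\ge\langle\xi,h\rangle-\gamma\tau\|h\|^2,$$
where the last step is (i). Integration gives $0\ge\varphi(1)-\varphi(0)\ge\langle\xi,h\rangle-\gamma\|h\|^2/2$, which proves (3.1).

Now take any $\theta>\gamma\|h\|^2/(2\delta)$, and let $u$ be given by (iii) for $y=-DG(x)h/\theta$. By (3.1) and sublinearity, the vector $v:=h+\theta u$ satisfies
$$DG(x)v=0\quad\text{and}\quad g_k^\circ(x;v)<0\ \text{ for active }k.$$

Next we apply Lemma 2.5 to $f:=\|G(\cdot)\|$. Let $z$ be so close to $x$ that $\|DG(z)-DG(x)\|\le\delta/2$, and suppose $G(z)\ne0$. By (iii) there is $w\in\mathbb B_{\mathcal H}$ with $DG(x)w=-\delta G(z)/\|G(z)\|$. Then
$$f(z+\tau w)\le\|G(z)+\tau DG(x)w\|+\frac{\tau\delta}{2}+o(\tau)=f(z)-\frac{\tau\delta}{2}+o(\tau),$$
so the lemma applies with $s=\delta/2$. Since $f(x+\tau v)=o(\tau)$, it provides points $z_\tau=x+\tau v+o(\tau)$ with $G(z_\tau)=0$.

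For small $\tau$, we have $g_k(z_\tau)\le\tau g_k^\circ(x;v)+o(\tau)<0$ if $k$ is active, and $g_k(z_\tau)<0$ by continuity otherwise. Thus $z_\tau\in C$ and
$$d_C(x+\tau h)\le\|x+\tau h-z_\tau\|\le\tau\theta+o(\tau).$$
As $\theta>\gamma\|h\|^2/(2\delta)$ is arbitrary, Lemma 2.3(b) applies with $\kappa=\gamma/\delta$. ∎

*Remark* 1. The theorems of [1] are the following special cases.

- The case $m=0$ is [1, Theorem 3.3], since (iii) then reads $\delta\mathbb B_Y\subset DG(x)(\mathbb B_{\mathcal H})$.
- The case $Y=\{0\}$ gives [1, Theorem 4.1] and the part of [1, Theorem 3.5] with inequalities only.
- For the full statement of [1, Theorem 3.5], take $Y=\mathbb R^n$ with the maximum norm and $G=(g_{m+1},\dots,g_{m+n})$. Then (ii) holds because each of these components has a $\gamma$-Lipschitz gradient. The qualification condition there is
$$[-\delta,\delta]^p\times[-\delta,\delta]^n\subset A_x(\mathbb B_{\mathcal H})+\mathbb R_+^p\times\{0\},$$
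where $A_x$ lists the derivatives at $x$ of the $p$ active inequality constraints and of the $n$ equality constraints. Applied to the vector $(-\delta,\dots,-\delta,y)$, it gives (iii).

*Remark* 2. The construction of $z_\tau$ is the classical one of Lyusternik [12] and of Mangasarian and Fromovitz [13]. The radius comes from the size $\theta$ of the correction to $h$.

## 4. Intersection of prox-regular subsets.

For an intersection, we use the sum of the two distance functions. With $r_1=r_2=r$, the next theorem is [1, Theorem 5.4], and the radius is $rs/2$.

**THEOREM 4.1.** *For $i=1,2$, let $C_i\subset\mathcal H$ be $r_i$-prox-regular, with $r_i\in\,]0,+\infty]$, and let $C:=C_1\cap C_2$ be nonempty. Suppose that there is $s>0$ such that each $x\in\operatorname{bdry}C$ has a neighborhood $U$ with*
$$s\mathbb B_{\mathcal H}\subset T(C_1;p_1)\cap\mathbb B_{\mathcal H}-T(C_2;p_2)\cap\mathbb B_{\mathcal H}\quad\text{for all }p_1\in U\cap C_1,\ p_2\in U\cap C_2.\tag{4.1}$$
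*Then $C$ is $s\big(\frac1{r_1}+\frac1{r_2}\big)^{-1}$-prox-regular.*

*Proof.* Put $f:=d_{C_1}+d_{C_2}$, whose zero set is $C$, and fix $x\in\operatorname{bdry}C$. Let $z\notin C$ be near $x$. It has nearest points $p_i\in C_i$, and they lie in $U$ since $\|p_i-x\|\le2\|z-x\|$. Condition (4.1) is symmetric in the two sets, so we may suppose $z\notin C_2$. Put $e:=(z-p_2)/\|z-p_2\|$ and write $-se=v_1-v_2$ with $v_i\in T(C_i;p_i)\cap\mathbb B_{\mathcal H}$. By (2.4),
$$\langle e,v_1\rangle=-s+\langle e,v_2\rangle\le-s.$$
Choose $\tau_n\downarrow0$ and $u_n\to v_1$ with $p_1+\tau_nu_n\in C_1$. Comparing $z+\tau_nu_n$ with this point of $C_1$ and with $p_2$, we obtain from (2.2)
$$f(z+\tau_nu_n)\le\|z-p_1\|+\|z-p_2+\tau_nu_n\|\le f(z)-s\tau_n+o(\tau_n).$$
Thus $f^-(z;v_1)\le-s$. If $x+h\in C$ and $\tau$ is small, Lemmas 2.5 and 2.3(a) now give
$$s\,d_C(x+\tau h)\le f(x+\tau h)\le\frac\tau2\Big(\frac1{r_1}+\frac1{r_2}\Big)\|h\|^2.$$
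Lemma 2.3(b), with $\rho=+\infty$, completes the proof. ∎

## 5. Preimage of prox-regular sets.

We now prove [1, Theorem 6.4]. The point $p$ in (iv) is written $G(z)-y$ in that paper.

**THEOREM 5.1.** *Let $D\subset\mathcal H'$ be $r$-prox-regular, with $r\in\,]0,+\infty]$, and let $G:\mathcal H\to\mathcal H'$ be such that $C:=G^{-1}(D)$ is nonempty. Suppose that, for some $\rho\in\,]0,+\infty]$, $K>0$, $\gamma\ge0$, and $s>0$,*

(i) *$G$ is differentiable on $U_\rho(C)$;*

(ii) *$\|G(x')-G(x)\|\le K\|x'-x\|$ for all $x,x'\in C$ with $\|x'-x\|<2\rho$;*

(iii) *$DG$ is $\gamma$-Lipschitz on $U_\rho(C)$;*

(iv) *for each $x\in\operatorname{bdry}C$ there is $\eta>0$ such that*
$$s\mathbb B_{\mathcal H'}\subset DG(z)(\mathbb B_{\mathcal H})-T(D;p)$$
*for all $z\in B[x,\eta]$ and all $p\in D$ with $\|G(z)-p\|\le\eta$.*

*Then $C$ is $r'$-prox-regular, where*
$$r':=\min\Big\{\rho,\ s\Big(\frac{K^2}{r}+\gamma\Big)^{-1}\Big\}.$$

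*Proof.* The function $f:=d_D\circ G$ is continuous on $U_\rho(C)$ and has zero set $C$. In particular, $C$ is closed. Fix $x\in\operatorname{bdry}C$.

Let $z\notin C$ be near $x$, so that $0<f(z)<\min\{r,\eta\}$. Take $p\in\operatorname{Proj}_D(G(z))$ and put $e:=(G(z)-p)/f(z)$. By (iv), we can write $-se=DG(z)u-w$ with $u\in\mathbb B_{\mathcal H}$ and $w\in T(D;p)$. Then (2.4) gives $\langle e,DG(z)u\rangle\le-s$, and by (2.2)
$$f(z+\tau u)\le\|G(z+\tau u)-p\|\le f(z)-s\tau+o(\tau).$$
Lemma 2.5 therefore yields $s\,d_C\le f$ near $x$.

Now let $x+h\in C$ with $\|h\|<2\rho$, and put $k:=G(x+h)-G(x)$. We have $\|k\|\le K\|h\|$ by (ii), and $\|DG(x)h-k\|\le\gamma\|h\|^2/2$ by (2.1). Both $G(x)$ and $G(x)+k$ lie in $D$, so Lemma 2.3(a) gives, for small $\tau$,
$$\begin{aligned}
s\,d_C(x+\tau h)&\le d_D\big(G(x+\tau h)\big)\\
&\le d_D\big(G(x)+\tau k\big)+\tau\|DG(x)h-k\|+o(\tau)\\
&\le\frac\tau2\Big(\frac{K^2}{r}+\gamma\Big)\|h\|^2+o(\tau).
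\end{aligned}$$
The conclusion follows from Lemma 2.3(b). ∎

Condition (iii) of Theorem 3.1 is imposed only at boundary points, whereas (iv) above involves nearby points too. The next example shows that the nearby points cannot be dropped.

*Example* 2. In $\mathcal H'=\ell^2$, let $D:=\{y:|y_n|\le n^{-2}\text{ for all }n\ge1\}$ and $a:=(1/n)_{n\ge1}$. Define $G:\mathbb R^2\to\ell^2$ by $G(x):=x_1x_2\,a$. The set $D$ is closed and convex, and $\lambda a\in D$ only for $\lambda=0$. Hence $C$ is the set of Example 1, which is not uniformly prox-regular, although (i)–(iii) hold. The cone $T(D;0)$ is closed and contains all finitely supported sequences, so it equals $\ell^2$. Thus the inclusion in (iv) holds, for every $s$, whenever $z\in C$ and $p=G(z)$.

*Remark* 3. A pointwise variant of (iv), under the additional assumption that $DG$ is surjective at boundary points, is noted in [1, Remark 8]. We do not reprove that variant.

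## 6. Concluding remarks.

We have recovered Theorems 3.3, 3.5, 4.1, 5.4, and 6.4 of [1], with their radii, from a chord estimate and an error bound. For intersections and preimages, the constant $s$ of the qualification condition passes unchanged into the error bound, which is why no multiplier has to be produced or estimated. The same method allows nonsmooth inequalities to be combined with a Banach-valued equality in Theorem 3.1, and two different radii in Theorem 4.1. The results of [1] on infinitely many inequalities and on constrained optimization are deduced there from the theorems on constraint sets, and we have not repeated those deductions.

## REFERENCES

[1] S. Adly, F. Nacry, and L. Thibault, *Preservation of prox-regularity of sets with applications to constrained optimization*, SIAM J. Optim., 26 (2016), pp. 448–473.

[2] S. Adly, F. Nacry, and L. Thibault, *Prox-regularity approach to generalized equations and image projection*, ESAIM Control Optim. Calc. Var., 24 (2018), pp. 677–708.

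[3] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[4] F. Bernard, L. Thibault, and N. Zlateva, *Prox-regular sets and epigraphs in uniformly convex Banach spaces: Various regularities and other properties*, Trans. Amer. Math. Soc., 363 (2011), pp. 2211–2247.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, 2nd ed., Classics Appl. Math. 5, SIAM, Philadelphia, 1990.

[6] F. H. Clarke, R. J. Stern, and P. R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal., 2 (1995), pp. 117–144.

[7] G. Colombo and L. Thibault, *Prox-regular sets and applications*, in Handbook of Nonconvex Analysis and Applications, Int. Press, Somerville, MA, 2010, pp. 99–182.

[8] D. Davis, D. Drusvyatskiy, and Z. Shi, *Stochastic optimization over proximally smooth sets*, preprint, arXiv:2002.06309, 2020.

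[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[11] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[12] L. A. Lyusternik, *On conditional extrema of functionals*, Mat. Sb., 41 (1934), pp. 390–401.

[13] O. L. Mangasarian and S. Fromovitz, *The Fritz John necessary optimality conditions in the presence of equality and inequality constraints*, J. Math. Anal. Appl., 17 (1967), pp. 37–47.

[14] F. Nacry, V. A. T. Nguyen, and J. Venel, *Metric subregularity and $\omega(\cdot)$-normal regularity properties*, J. Optim. Theory Appl., 203 (2024), pp. 1439–1470.

[15] R. A. Poliquin, R. T. Rockafellar, and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc., 352 (2000), pp. 5231–5249.

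[16] M. Rmoutil and L. Zajíček, *Some remarks on prox-regular sets in Hilbert spaces*, preprint, arXiv:2612.16616, 2026.

[17] L. Thibault, *Unilateral Variational Analysis in Banach Spaces, Part II: Special Classes of Functions and Sets*, World Scientific, Singapore, 2023.

[18] J. Venel, *A numerical scheme for a class of sweeping processes*, Numer. Math., 118 (2011), pp. 367–400.

[19] J.-P. Vial, *Strong and weak convexity of sets and functions*, Math. Oper. Res., 8 (1983), pp. 231–259.
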